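# A sharp singular value criterion for diagonally scaled proximal gradient methods on strongly convex problems in $\ell^2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for inertial proximal scaled gradient methods assume that the effect of the diagonal scaling is summable. We ask what happens in $\ell^2$ when the scalings are arbitrary, except that they obey the usual upper bound and give every coordinate an infinite total step. Firstly, we prove strong convergence for the sum of a separable convex function and a smooth strongly convex function whose gradient is diagonal affine up to a term $K\Psi(x)$. Here $\Psi$ is Lipschitz and the singular values of the compact operator $K$ satisfy $\sum_j s_j(K)/j<\infty$. Summable errors and inertial terms are allowed if the separable function is Lipschitz on its domain. Secondly, we show that this condition on the singular values is sharp. For every nonincreasing sequence with $\sum_j\sigma_j/j=\infty$, we construct a quadratic with Hessian $I+K$, $s_j(K)\le\sigma_j$ and $\|K\|$ arbitrarily small, on which the iterates fail to converge even weakly. Finally, we obtain the same threshold for products of projections onto the hyperplanes orthogonal to the vectors of a compactly perturbed orthonormal basis.

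**MSC:** 47J25; 47B10; 65F10; 65K10; 90C25

**Keywords:** Convex optimization; Proximal operator; Diagonal scaling; Free steering; Matsaev ideal

## 1 Introduction

Let $H=\ell^2$ be the real sequence space with standard basis $\{u_i\}$, and write $x(i)=\langle x,u_i\rangle$ and $\partial_if=\langle\nabla f,u_i\rangle$. We consider the problem

$$\min_{x\in H}F(x):=f(x)+g(x),\tag{1.1}$$

where $f$ is smooth and convex and $g$ is proper, convex and lower semicontinuous.

In 2016, Jin, Censor and Jiang [9] studied the projected scaled gradient method

$$x_{n+1}=P_C\bigl(x_n-\lambda_nD(x_n)\nabla f(x_n)+e_n\bigr)\tag{1.2}$$

for strongly convex $f$ in finite dimensions, with $D(x)$ diagonal. In 2017, Xu [18] treated a relaxed version in Hilbert space. In 2020, Duan, Zhang and Bu [6] added a proximal term and inertia. They proved weak convergence of

$$y_n=x_n+\delta_n(x_n-x_{n-1}),\qquad x_{n+1}=\operatorname{prox}_{\lambda_ng}\bigl(y_n-\lambda_nD(y_n)\nabla f(y_n)+e_n\bigr),\tag{1.3}$$

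with $\delta_n=0$ for even $n$. Besides summability of the errors and inertial terms, their Theorem 3.3 assumes, as [9] does, that

$$\sum_n\bigl\|\nabla f(y_n)-D(y_n)\nabla f(y_n)\bigr\|<\infty.\tag{1.4}$$

Condition (1.4) turns the scaling into one more summable error, and diagonality plays no part in the proof. The variable metric theorems of [4, 5] instead require uniformly positive matrices whose variation is controlled by a summable sequence. However, the scalings used in [6, Example 4.1] and in the EM algorithm are proportional to the coordinates of the iterate. In $\ell^2$, such a diagonal is never bounded away from zero.

Let $d_{n,i}$ be the step given to coordinate $i$ at iteration $n$. The least that one can require is

$$0\le d_{n,i}\le\lambda<\frac2L,\qquad\sum_nd_{n,i}=\infty\quad\text{for every }i,\tag{1.5}$$

where $L$ is the Lipschitz constant of $\nabla f$. For strongly convex problems in finite dimensions, updating the coordinates in an arbitrary fair order is harmless. This is the free steering principle of Ostrowski [13] and Schechter [17]. Without strong convexity, even cyclic minimization can diverge in the plane [3]. This leads to the following question.

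*For which strongly convex problems in $\ell^2$ can (1.4) be replaced by (1.5)?*

We know of no earlier answer, even for quadratics. The closest results concern projections and Gauss–Seidel sweeps. In 1965, Amemiya and Ando [1] proved that every product of orthogonal projections from a finite family converges weakly. Paszkiewicz [15] and Kopecká and Müller [12] showed that norm convergence can fail. Sakai [16], for quasi-periodic orders, and Kirchheim, Kopecká and Müller [11], in finite dimensions, bounded the squared displacement by the loss of squared norm. In 1994, Oswald [14] used triangular truncation to show that the worst-case rate of a Gauss–Seidel sweep deteriorates logarithmically with the dimension.

In this paper, we answer the question in terms of the singular values of the non-diagonal part of the problem. Firstly, we prove strong convergence under (1.5) when that part belongs to the Matsaev ideal and $g$ is separable (Theorem 3.1). Secondly, we show that for every sequence outside this ideal there is a quadratic, with condition number arbitrarily close to one, on which even weak convergence fails (Theorem 3.3). Thus, for Hessians $I+K$, the condition $\sum_js_j(K)/j<\infty$ is the exact criterion in terms of singular values (Corollary 3.5). Finally, we illustrate the results on three examples. Unlike [6], we assume strong convexity and separability throughout.

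Several of our tools are borrowed. The dyadic argument in Lemma 2.5 is that of the Rademacher–Menshov theorem, and the kernel in Lemma 3.4 is a weighted form of the Hilbert kernel in Menshov's example; see [10]. The form of inequality (3.3) comes from [11, 16]. Concatenating finite products that lose little energy is the strategy of [12, 15]. The Matsaev ideal is also the known threshold for triangular truncation [8].

## 2 Preliminaries

For a compact operator $K$, let $s_1(K)\ge s_2(K)\ge\cdots$ be its singular values.

**Definition 2.1** The *Matsaev ideal* $\mathfrak S_\omega$ consists of the compact operators with $\sum_js_j(K)/j<\infty$. Equivalently,

$$|K|_*:=\sum_{p\ge0}s_{2^p}(K)<\infty.$$

It contains every Schatten class of finite exponent.

**Lemma 2.2** (see [7]) *For compact $K,K'$ and bounded $A,B$, we have $s_j(AKB)\le\|A\|\|B\|s_j(K)$, $s_j(K^*)=s_j(K)$ and $s_{2j-1}(K+K')\le s_j(K)+s_j(K')$.*

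For a proper lower semicontinuous convex function $\varphi$ on $\mathbb R$, we define $\operatorname{prox}_{0\varphi}$ as the projection onto $\overline{\operatorname{dom}\varphi}$.

**Lemma 2.3** *Let $t\in\operatorname{dom}\varphi$, $c\in\mathbb R$ and $p_d=\operatorname{prox}_{d\varphi}(t-dc)$. For $0<d\le\lambda$,*

$$\frac d\lambda|t-p_\lambda|\le|t-p_d|\le|t-p_\lambda|,\qquad\varphi(p_d)+c(p_d-t)+\frac{(p_d-t)^2}d\le\varphi(t).$$

The first assertion is [2, Theorem 10.9]. The second is the subgradient inequality at $p_d$.

**Lemma 2.4** *If $f$ is $\mu$-strongly convex, $\nabla f$ is $L$-Lipschitz and $0<\lambda<2/L$, then $I-\lambda\nabla f$ is Lipschitz with constant $q=\max\{|1-\lambda\mu|,|1-\lambda L|\}<1$.*

This is standard and follows from the cocoercivity of $\nabla f-\mu I$.

**Lemma 2.5** *Let $K\in\mathfrak S_\omega$, and let $z:[0,T]\to H$ satisfy $\|z(\tau)-z(\tau')\|\le A|\tau-\tau'|^{1/2}$. Then*

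$$\Bigl(\sum_i\sup_\tau\bigl|\langle K(z(\tau)-z(0)),u_i\rangle\bigr|^2\Bigr)^{1/2}\le7|K|_*A\sqrt T.$$

*Proof* For $j\ge0$, let $\Delta_{j,1},\dots,\Delta_{j,2^j}$ be the increments of $z$ over the dyadic subintervals of length $2^{-j}T$, and put $M_j(i)=\max_l|\langle K\Delta_{j,l},u_i\rangle|$. For dyadic $\tau$, the vector $z(\tau)-z(0)$ is a sum of at most one increment from each generation. By continuity and the triangle inequality, the left-hand side is at most $\sum_j\|M_j\|$.

Write $K=K'+K''$, where $K'$ consists of the first $2^j$ terms of the singular value expansion. We have

$$\max_l|\langle K'\Delta_{j,l},u_i\rangle|\le\|K'^*u_i\|A\sqrt{2^{-j}T},\qquad\sum_l\|K''\Delta_{j,l}\|^2\le\|K''\|^2A^2T.$$

Since $\|K''\|\le2^{-j/2}\|K'\|_{\rm HS}$, it follows that

$$\|M_j\|\le2A\sqrt T\,2^{-j/2}\|K'\|_{\rm HS}\le2A\sqrt T\sum_{p\le j}2^{(p-j)/2}s_{2^p}(K).$$

Sum over $j$ and use $2/(1-2^{-1/2})<7$. □

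## 3 Main results

### 3.1 Strong convergence under arbitrary diagonal scalings

In this subsection, we make two assumptions.

**(A1)** $g(x)=\sum_ig_i(x(i))$, where each $g_i$ is convex and lower semicontinuous and $g_i\ge g_i(0)=0$.

**(A2)** $f$ is $\mu$-strongly convex, $\nabla f$ is $L$-Lipschitz, and

$$\nabla f(x)=\Lambda x-b+K\Psi(x),$$

where $\Lambda=\operatorname{diag}(\Lambda_i)$ is bounded, $b\in H$, $\Psi:H\to H$ is Lipschitz and $K\in\mathfrak S_\omega$.

Then (1.1) has a unique solution $x^*$. No smallness of $K$ is assumed.

**Algorithm 1**

1. Take $x_0,x_1\in\operatorname{dom}g$ and put $n=1$.
2. Form

$$y_n=x_n+\delta_n(x_n-x_{n-1}).\tag{3.1}$$

3. For every $i$, put

$$x_{n+1}(i)=\operatorname{prox}_{d_{n,i}g_i}\bigl(y_n(i)-d_{n,i}\partial_if(y_n)+e_n(i)\bigr).\tag{3.2}$$

4. Increase $n$ by one and return to step 2.

If $g=0$, or if $g$ is the indicator function of a box, this is exactly (1.3) with $\lambda_nD(y_n)=\operatorname{diag}(d_{n,i})$. For other $g$, the proximal step is scaled together with the gradient, so that $x^*$ remains a fixed point. The parameters $\delta_n$ may be alternated or not.

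**Theorem 3.1** *Let* (A1) *and* (A2) *hold, and let $\{x_n\}$ be generated by Algorithm 1 with $0\le d_{n,i}\le\lambda<2/L$. Suppose that one of the following holds:*

(i) *$e_n=0$ and $\delta_n=0$ for all $n$;*

(ii) *$g$ is Lipschitz on its domain, $\sum_n\|e_n\|<\infty$ and $\sum_n|\delta_n|\|x_n-x_{n-1}\|<\infty$.*

*Then $\{x_n\}$ converges strongly. If $\sum_nd_{n,i}=\infty$ for every $i$, its limit is $x^*$. In case* (i),

$$\|x_m-x_n\|^2\le C\bigl(F(x_n)-F(x_m)\bigr),\qquad m\ge n\ge1,\tag{3.3}$$

*with $C$ independent of $g$, of the starting point and of the scalings.*

The proof rests on an inequality for arbitrary paths. Put

$$R(x)=x-\operatorname{prox}_{\lambda g}\bigl(x-\lambda\nabla f(x)\bigr),\qquad R_i(x)=R(x)(i).$$

The *work* of a polygonal path $x(\cdot)$ is

$$W=\int\sum_i|R_i(x(\tau))|\,|\dot x(\tau)(i)|\,d\tau.$$

A coordinate moves at no cost while its residual vanishes. Nevertheless, the work controls the displacement.

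**Proposition 3.2** *Under* (A1) *and* (A2), *there is $C'$, independent of $g$, such that every polygonal path from $x$ to $x'$ satisfies $\|x-x'\|^2\le C'W$.*

*Proof* *Step 1.* Estimate the residual. After rescaling $K$, we may assume that $\Psi$ is nonexpansive. Put $\gamma=(1-q)/2$. By Lemma 2.4,

$$\langle R(x)-R(x'),x-x'\rangle\ge\gamma\|x-x'\|^2,\qquad\|R(x)-R(x')\|\le2\|x-x'\|.\tag{3.4}$$

Applying Lemma 2.4 to the points $0$ and $u_i$ gives $|1-\lambda\Lambda_i|\le q+\lambda\|K^*u_i\|$, and $\|K^*u_i\|\to0$ by compactness.

Let $P_N$ be the projection onto the coordinates $i>N$. Since $s_j(P_NK)\le\min\{s_j(K),\|P_NK\|\}$ and $\|P_NK\|\to0$, dominated convergence gives $|P_NK|_*\to0$. Fix $N\ge1$ such that

$$\lambda|P_NK|_*\le\frac{\gamma^2}{448},\qquad|1-\lambda\Lambda_i|\le1-\gamma\quad(i>N).$$

As $\operatorname{prox}_{\lambda g_i}$ is nonexpansive, for $i>N$ we obtain

$$|R_i(x)-R_i(x')|\ge\gamma|x(i)-x'(i)|-\lambda\bigl|\langle K(\Psi(x)-\Psi(x')),u_i\rangle\bigr|.\tag{3.5}$$

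*Step 2.* Set up an induction. Call a Lipschitz, piecewise $C^1$ path on a compact interval *normalized* if the integrand of its work is at most $1$ almost everywhere. A polygonal path on $[0,1]$ becomes a normalized path of duration $W+\epsilon$ when we use the integral of this integrand plus $\epsilon$ as the new time. It therefore suffices to bound, for all normalized paths, the finite number

$$A=\sup_{\tau\ne\tau'}\frac{\|x(\tau)-x(\tau')\|}{|\tau-\tau'|^{1/2}}.$$

We prove the following for $k=0,\dots,N$. *There is $C_k$ such that $A\le C_k$ whenever some set $J\subset\{1,\dots,N\}$ with $|J|\le k$ satisfies*

$$|x(\tau)(i)-x(\tau')(i)|\le|\tau-\tau'|^{1/2}\quad\text{for all }\tau,\tau'\text{ and all }i\in\{1,\dots,N\}\setminus J.\tag{3.6}$$

The case $k=N$ is the required bound.

Assume $A>0$. Choose a time interval $\mathcal I$ of length $T>0$ over which the increment $\Delta x$ satisfies

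$$\eta:=\|\Delta x\|\ge\tfrac12A\sqrt T.$$

Let $\Delta R$ be the increment of $R(x(\cdot))$ over $\mathcal I$.

*Step 3.* Estimate the coordinates $i>N$. Let $W_i$ be the contribution of coordinate $i$ to the work on $\mathcal I$, and let $o_i$ be the oscillation of $\lambda\langle K\Psi(x(\cdot)),u_i\rangle$ on $\mathcal I$. Let $\tau_0$ minimize $|R_i(x(\cdot))|$ on $\mathcal I$, and put $r(\tau)=|x(\tau)(i)-x(\tau_0)(i)|$.

By (3.5), $2|R_i(x(\tau))|\ge(\gamma r(\tau)-o_i)_+$. The function $r$ takes every value between $0$ and $|\Delta x(i)|/2$. Hence

$$2W_i\ge\frac1{2\gamma}\Bigl(\frac\gamma2|\Delta x(i)|-o_i\Bigr)_+^2,\qquad\text{so}\qquad|\Delta x(i)|\le\frac2\gamma o_i+4\sqrt{W_i/\gamma}.$$

We have $\sum_iW_i\le T$. Lemma 2.5, applied to $\lambda P_NK$ and $\Psi(x(\cdot))$, gives

$$\Bigl(\sum_{i>N}o_i^2\Bigr)^{1/2}\le14\lambda|P_NK|_*A\sqrt T\le\frac{\gamma^2\eta}{16}.$$

Consequently,

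$$\|P_N\Delta x\|\le\frac{\gamma\eta}8+4\sqrt{T/\gamma}.\tag{3.7}$$

*Step 4.* Complete the induction. Split $\langle\Delta R,\Delta x\rangle$ over $J$ and its complement. From (3.4), (3.6) and (3.7), we get

$$\gamma\eta\le\|(\Delta R)_J\|+2\|(\Delta x)_{J^c}\|\le\|(\Delta R)_J\|+\frac{\gamma\eta}4+\Bigl(2\sqrt N+\frac8{\sqrt\gamma}\Bigr)\sqrt T.$$

Put $C_0=8(2\sqrt N+8/\sqrt\gamma)/\gamma$. If $2\eta\le C_0\sqrt T$, then $A\le C_0$. Otherwise, with $\theta=\gamma\eta/(8\sqrt N)$, we have

$$\|(\Delta R)_J\|>\frac{\gamma\eta}2,\qquad\sqrt T<\theta.$$

This is impossible for $J=\emptyset$, which proves the case $k=0$.

For $k\ge1$, there are $i\in J$ and an endpoint $\tau_*$ of $\mathcal I$ with $|R_i(x(\tau_*))|>2\theta$. Follow the path from $\tau_*$ into $\mathcal I$ until its distance from $x(\tau_*)$ first equals $\theta/2$. This happens because $\theta/2<\eta$.

On the resulting subinterval, $|R_i|\ge\theta$ by (3.4), so $|\dot x(\tau)(i)|\le1/\theta$. Since $\sqrt T<\theta$, condition (3.6) holds there with $J\setminus\{i\}$ in place of $J$. The induction hypothesis gives $\theta/2\le C_{k-1}\sqrt T$. Therefore

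$$A\le\frac{2\eta}{\sqrt T}\le C_k:=\frac{32\sqrt N}\gamma C_{k-1}.$$

As $C_k\ge C_0$, this bound covers both cases. □

*Proof of Theorem 3.1* *Step 1.* Estimate the work of an exact step. Let $x_n\in\operatorname{dom}g$, and let $z_n$ be the point given by (3.2) with $y_n=x_n$ and $e_n=0$. Put

$$E_n=\sum_i|R_i(x_n)|\,|z_n(i)-x_n(i)|,\qquad\nu=\frac1\lambda-\frac L2.$$

Coordinates with $d_{n,i}=0$ do not move. Lemma 2.3 and the descent lemma yield

$$F(x_n)-F(z_n)\ge\sum_{d_{n,i}>0}\Bigl(\frac1{d_{n,i}}-\frac L2\Bigr)|z_n(i)-x_n(i)|^2\ge\nu E_n.\tag{3.8}$$

Lemma 2.3 also gives

$$\|z_n-x_n\|^2\le E_n,\qquad\sum_id_{n,i}R_i(x_n)^2\le\lambda E_n.\tag{3.9}$$

By (3.4), the work of the segment $[x_n,z_n]$ is at most $E_n+\|z_n-x_n\|^2\le2E_n$.

In case (i), $z_n=x_{n+1}$. Thus $\sum_nE_n<\infty$, and Proposition 3.2 gives (3.3) with $C=2C'/\nu$. In particular, $\{x_n\}$ is a Cauchy sequence.

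*Step 2.* Treat case (ii). Here $\operatorname{dom}g$ is closed. By approximation with finitely supported vectors, it contains every $x\in H$ with $x(i)\in\overline{\operatorname{dom}g_i}$ for all $i$. Hence $x_n\in\operatorname{dom}g$ for all $n$.

Nonexpansiveness of the proximal maps gives

$$\|x_{n+1}-z_n\|\le\epsilon_n:=3|\delta_n|\|x_n-x_{n-1}\|+\|e_n\|,\qquad\sum_n\epsilon_n<\infty.$$

Put $h_n=F(x_n)-F(x^*)$. Strong convexity and (3.8) give $\|z_n-x^*\|^2\le2h_n/\mu$. Since $\nabla f$ is Lipschitz and $g$ is Lipschitz on its domain, there is $c$ such that

$$h_{n+1}\le h_n-\nu E_n+c\,\epsilon_n(1+h_n).$$

It follows that $\{h_n\}$ is bounded and $\sum_nE_n<\infty$. So $\{x_n\}$ and $\{z_n\}$ are bounded, and the work of $[z_n,x_{n+1}]$ is $O(\epsilon_n)$.

The infinite path $x_1,z_1,x_2,z_2,\dots$ therefore has finite work. Applying Proposition 3.2 to its tails shows that $\{x_n\}$ is a Cauchy sequence.

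*Step 3.* Identify the limit $\bar x$. By (3.9), $\sum_nd_{n,i}R_i(x_n)^2<\infty$. If $\sum_nd_{n,i}=\infty$, continuity forces $R_i(\bar x)=0$. If this holds for every $i$, then $R(\bar x)=0$, that is, $\bar x=x^*$. □

### 3.2 Divergence outside the Matsaev ideal

We now take $g=0$ and

$$f(x)=\tfrac12\langle Qx,x\rangle-\langle b,x\rangle,\qquad Q=I+K.\tag{3.10}$$

The following iteration uses neither errors nor inertia.

**Algorithm 2**

1. Take $x_1\in H$ and a sequence of indices $\{i_n\}$. Use either the unit rule $d_i=1$ or the Gauss–Seidel rule $d_i=1/Q_{ii}$.
2. For $n\ge1$, put $x_{n+1}=x_n-d_{i_n}\partial_{i_n}f(x_n)u_{i_n}$.

**Theorem 3.3** *Let $\sigma_1\ge\sigma_2\ge\dots\ge0$ satisfy $\sum_j\sigma_j/j=\infty$, and let $0<\varepsilon\le1/2$. There are vectors $b,x_1\in H$ and a compact self-adjoint operator $K$, with $\|K\|\le\varepsilon$ and $s_j(K)\le\sigma_j$ for all $j$, such that* (3.10) *has the following properties.*

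(i) *For either rule, there is a sequence $\{i_n\}$ taking every value infinitely often for which some coordinate of the sequence generated by Algorithm 2 does not converge.*

(ii) *There are diagonal matrices $D_n$, with $0<d_{n,i}\le1$ and $\sum_nd_{n,i}=\infty$ for every $i$, for which some coordinate of the sequence $x_{n+1}=x_n-D_n\nabla f(x_n)$ does not converge.*

*In particular, these sequences do not converge weakly, and $f(x_n)$ does not tend to $\min f$.*

The construction arranges the coordinates in pairs, grouped into levels. In each pair, one coordinate is frozen and the other follows its own minimizer. They can exchange roles, at no cost, when the frozen one has zero partial derivative. A wave of exchanges in one level triggers a wave in the preceding level, which has a much larger amplitude. The next lemma provides this amplification.

Let $\mathcal L=L^2(0,1)$, and let $X_m\subset\mathcal L$ consist of the functions constant on each cell $((i-1)/m,i/m)$. Put

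$$\phi_\theta=\mathbf1-2\cdot\mathbf1_{(0,\theta)},\qquad0\le\theta\le1.$$

A *$\rho$-sweep* is a continuous path $v:[0,1]\to\mathcal L$ with $v(0)=\mathbf1$ and $v(1)=-\mathbf1$, for which some nondecreasing map $\chi:[0,1]\to[0,1]$ satisfies $\|v(\chi(\theta))-\phi_\theta\|\le\rho$ for all $\theta$.

**Lemma 3.4** *Let $1\ge c_1\ge c_2\ge\dots>0$, $\sum_lc_l/l=\infty$ and $0<\rho\le1/2$. There are integers $r,m$, numbers $\alpha\in(0,\rho/4]$ and $\rho'\in(0,1/2]$, and an operator $B:\mathcal L\to X_m$ with the following properties.*

(i) *$B\mathbf1=0$, and $B=GB^0$, where $\|G\|\le1$ and the nonzero singular values of $B^0$ are $c_1,c_1,\dots,c_r,c_r$.*

(ii) *Let $v$ be a $\rho'$-sweep, and let $p_i(\tau)$ be the value of $p(\tau)=\mathbf1-\alpha Bv(\tau)$ on the $i$th cell. There are switching times $\tau_i\in(0,1)$ with $p_i(\tau_i)=0$ such that the path $\hat v$ in $X_m$ given by*

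$$\hat v_i(\tau)=\begin{cases}p_i(\tau),&\tau\le\tau_i,\\-p_i(\tau),&\tau\ge\tau_i,\end{cases}$$

*is a $\rho$-sweep.*

*Proof* Put $\beta=\rho^2/64$. Choose $r$ with $h:=\sum_{l\le r}c_l/l\ge4/\beta$, and set

$$\Phi(\omega)=\sum_{l=1}^r\frac{c_l}l\cos2\pi l\omega,\qquad B^0v(\omega)=\frac1\pi\int_0^1\Phi'(\omega-\omega')v(\omega')\,d\omega'.$$

Then $\Phi(0)=h$, and summation by parts gives $|\Phi(\omega)|\le1/|\sin\pi\omega|$. The Fourier multiplier of $B^0$ has modulus $c_l$ at the frequencies $\pm l$, $1\le l\le r$, and vanishes elsewhere. Moreover,

$$B^0\phi_\theta(\omega)=\frac2\pi\bigl(\Phi(\omega-\theta)-\Phi(\omega)\bigr).$$

Choose $m\ge1/\beta$ so large that $\Phi\ge7h/8$ on $[-1/m,1/m]$. Write $\bar\omega=(1+\omega)/3$. Let $Gv$ be the orthogonal projection onto $X_m$ of the function $\omega\mapsto\frac12v(\bar\omega)$. Then $\|G\|\le\sqrt3/2$, so $B=GB^0$ satisfies (i).

Put $\alpha=2\pi/h\le\rho/4$ and $\rho'=1/(4\sqrt m)$. The value of $\alpha B\phi_\theta$ on the $i$th cell is the average over that cell of

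$$\frac2h\bigl(\Phi(\bar\omega-\theta)-\Phi(\bar\omega)\bigr),$$

and $|\Phi(\bar\omega)|\le2$. Let $\theta_i=(1+i/m)/3$. For $\theta=\theta_i$, the average is at least $7/4-4/h\ge3/2$. For $\theta=\theta_i+\beta$, its modulus is at most $1/(h\beta)+4/h\le1/2$.

On $X_m$ we have $\|\cdot\|_\infty\le\sqrt m\,\|\cdot\|$. Replacing $\phi_\theta$ by $v(\chi(\theta))$ therefore changes these values by at most $1/4$. Hence

$$p_i(\chi(\theta_i))<0<p_i(\chi(\theta_i+\beta)).$$

Choose a zero $\tau_i$ of $p_i$ strictly between these two times. Then $\hat v$ is continuous. Since $B\mathbf1=0$, we have $\hat v(0)=\mathbf1$ and $\hat v(1)=-\mathbf1$.

Fix $\theta\in[0,1]$ and consider the time $\chi((1+\theta)/3)$. The cells with $i/m\ge\theta$ have not yet switched, while those with $i/m\le\theta-3\beta$ have. The resulting sign function differs from $\phi_\theta$ on a set of measure at most $3\beta+1/m\le4\beta$. Its distance from $\phi_\theta$ is thus at most $4\sqrt\beta=\rho/2$. Its distance from $\hat v$ at this time is $\|\alpha Bv\|\le2\alpha\le\rho/2$. So $\hat v$ is a $\rho$-sweep. □

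*Proof of Theorem 3.3* *Step 1.* Choose the levels. We may assume that $\sigma_j\to0$, since otherwise we can replace $\sigma_j$ by $(\inf_l\sigma_l)/\log(j+2)$. Replacing $\sigma_j$ by $\min\{\sigma_j,\varepsilon\}$, we may also assume that $\sigma_1\le\varepsilon$.

Put $c_l=\sigma_{4l}/10$. Then $\sum_lc_{N+l}/l=\infty$ for every $N\ge0$.

Start with $\rho_1=1/2$, $N_1=0$ and $a_1=1$. For $k=1,2,\dots$, apply Lemma 3.4 to $\{c_{N_k+l}\}_{l\ge1}$ and $\rho_k$. This gives $r_k$, $m_k$, $\alpha_k$, $B_k$ and a number $\rho'$. Set

$$\rho_{k+1}=\rho',\qquad N_{k+1}=N_k+r_k,\qquad a_{k+1}=\alpha_ka_k.$$

Then $a_{k+1}\le a_k/8$. Each $c_l$ is used at exactly one level, so

$$s_j\Bigl(\bigoplus_kB_k\Bigr)\le c_{\lceil j/2\rceil}.\tag{3.11}$$

*Step 2.* Choose the space. Fix $n\ge1$. The path $v^{n,n+1}(\tau)=\phi_\tau$ is a $\rho_{n+1}$-sweep. Applying Lemma 3.4(ii) at the levels $k=n,n-1,\dots,1$ gives $\rho_k$-sweeps

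$$v^{n,k}=\widehat{v^{n,k+1}}.$$

Let $\mathcal T_n$ be the finite set consisting of $0$, $1$ and all switching times of these $n$ paths. Let $Y_n\subset\mathcal L$ consist of the functions that are constant between neighboring points of $\mathcal T_n$. Put

$$\mathcal H=\bigoplus_{k\ge1}\bigl(X_{m_k}\oplus X_{m_k}\oplus Y_k\oplus Y_k\bigr),$$

and write its elements as $x=(\xi^k,\zeta^k,w^k,\tilde w^k)_k$. The normalized indicator functions of the cells form an orthonormal basis. We use this basis to identify $\mathcal H$ with $H$.

*Step 3.* Define the objective. Define $S,U:\mathcal H\to\bigoplus_kX_{m_k}$ by

$$(Sx)^k=B_k\bigl(\xi^{k+1}-\zeta^{k+1}+w^k-\tilde w^k\bigr),\qquad(Ux)^k=\xi^k+\zeta^k.$$

With $a=(a_k\mathbf1)_k$, set

$$f(x)=\tfrac12\|x\|^2+\tfrac12\|Sx\|^2-\langle Ux-a,Sx\rangle.$$

This has the form (3.10), with $K=S^*Z+Z^*S$ and $Z=S/2-U$.

By (3.11), $s_j(S)\le2c_{\lceil j/2\rceil}$. Also $\|U\|\le\sqrt2$, so $\|Z\|\le5/2$. Lemma 2.2 gives

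$$s_{2j}(K)\le s_{2j-1}(K)\le10c_{\lceil j/2\rceil}\le\sigma_{2j}.$$

Thus $K$ is compact, $s_j(K)\le\sigma_j$ for all $j$, and $\|K\|\le\varepsilon$.

The gradient is $\nabla f(x)=x-U^*Sx+S^*(Sx-Ux+a)$. Consequently,

$$Ux=a+Sx\quad\Longrightarrow\quad\nabla f(x)=\bigl(\xi^k-(Sx)^k,\ \zeta^k-(Sx)^k,\ w^k,\ \tilde w^k\bigr)_k.\tag{3.12}$$

*Step 4.* Construct an oscillating sequence of exact block minimizations. For $n\ge1$ and $\tau\in\mathcal T_n$, we define two points $x_n^+(\tau)$ and $x_n^-(\tau)$. They have the same components $\xi^k$ and $\zeta^k$.

For $k\le n$, put $t^k(\tau)=a_{k+1}B_kv^{n,k+1}(\tau)$. On each cell of level $k$, set

$$(\xi^k,\zeta^k)=\begin{cases}(a_k,\ t^k(\tau))&\text{up to the switching time of the cell},\\(t^k(\tau),\ a_k)&\text{from the switching time on}.\end{cases}$$

The two formulas agree at the switching time, because $p_i=0$ there means $t^k=a_k$. They give

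$$\xi^k-\zeta^k=a_kv^{n,k}(\tau),\qquad\xi^k+\zeta^k=a_k\mathbf1+t^k(\tau).$$

For $k>n$, set $(\xi^k,\zeta^k)=(a_k\mathbf1,0)$.

The remaining components are $w^k=\tilde w^k=0$ for $k<n$, and $w^k=\tilde w^k=2a_{k+1}\mathbf1$ for $k>n$. For $k=n$, they are

$$(w^n,\tilde w^n)=\begin{cases}2a_{n+1}(\mathbf1_{(\tau,1)},\ \mathbf1)&\text{in }x_n^+(\tau),\\2a_{n+1}(0,\ \mathbf1_{(0,\tau)})&\text{in }x_n^-(\tau).\end{cases}$$

In both cases, $\xi^{n+1}-\zeta^{n+1}+w^n-\tilde w^n=a_{n+1}\phi_\tau$. Hence $(Sx)^k=t^k(\tau)$ for $k\le n$, while $(Sx)^k=0$ for $k>n$ because $B_k\mathbf1=0$. All these points therefore satisfy $Ux=a+Sx$, and (3.12) applies to them.

*Stage $n$* runs through the points $x_n^+(\tau)$ with $\tau\in\mathcal T_n$ increasing, and then through the points $x_n^-(\tau)$ with $\tau$ decreasing. We have $x_n^+(1)=x_n^-(1)$ and $x_n^-(0)=x_{n+1}^+(0)$. So the stages join into one sequence $x^{(0)},x^{(1)},\dots$.

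A move from $x^{(l-1)}$ to $x^{(l)}$ in stage $n$ corresponds to neighboring points $\tau'<\tau''$ of $\mathcal T_n$. Let $J_l$ be the finite set of the following coordinates:

- the coordinate on $(\tau',\tau'')$ of $w^n$ in the first half of the stage, or of $\tilde w^n$ in the second half;
- for every cell of every level $k\le n$, the coordinate of $\xi^k$ or $\zeta^k$ that is defined as $t^k$ on $[\tau',\tau'']$;
- all coordinates of $w^k$ and $\tilde w^k$ with $k<n$.

The two points agree outside $J_l$. By (3.12), $\partial_if(x^{(l)})=0$ for every $i\in J_l$. Thus $x^{(l)}$ is the minimizer of $f$ on $x^{(l-1)}+\operatorname{span}\{u_i:i\in J_l\}$.

Every switching time lies in $(0,1)$, so both coordinates of each pair of level $k\le n$ occur during stage $n$. Hence every coordinate belongs to infinitely many sets $J_l$.

Finally, the functional $\psi(x)=\langle\xi^1-\zeta^1,\mathbf1\rangle$ depends on finitely many coordinates, and

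$$\psi(x_n^+(0))=1,\qquad\psi(x_n^+(1))=-1\qquad\text{for all }n.\tag{3.13}$$

*Step 5.* Prove (i). Put $\|x\|_Q=\langle Qx,x\rangle^{1/2}$. Since $Q\ge\frac12I$, we have $|\psi(x)|\le2\|x\|_Q$.

In this norm, a step of Algorithm 2 is a relaxed orthogonal projection onto $\{\partial_if=0\}$, with relaxation parameter $d_iQ_{ii}\in(0,2)$. It is therefore nonexpansive.

Consider one cycle of such steps through $J_l$, acting on the finite-dimensional affine space in Step 4. It is an affine map that fixes $x^{(l)}$ and strictly decreases the distance of every other point from $x^{(l)}$. By compactness of the unit sphere, it is a strict contraction. Choose $M_l\ge1$ so that $M_l$ cycles, started at $x^{(l-1)}$, end within $2^{-l-3}$ of $x^{(l)}$.

Start at $x_1=x^{(0)}$, and perform $M_1$ cycles through $J_1$, then $M_2$ cycles through $J_2$, and so on. Every index is used infinitely often. By nonexpansiveness, the iterate at the end of the $l$th block is within $1/8$ of $x^{(l)}$. By (3.13), $\psi(x_n)\ge3/4$ infinitely often and $\psi(x_n)\le-3/4$ infinitely often. So some coordinate of $x_n$ does not converge.

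*Step 6.* Prove (ii). Take the sequence $\{x_n\}$ from Step 5 for the unit rule, and let $\Pi_n$ be the orthogonal projection onto $\mathbb Ru_{i_n}$. Put

$$D_n=\Pi_n+\kappa_n(I-\Pi_n),\qquad0<\kappa_n<1,$$

and let $x_1'=x_1$ and $x_{n+1}'=x_n'-D_n\nabla f(x_n')$.

Since $\|Q\|<2$, the values $f(x_n')$ are nonincreasing. Hence $\|(I-\Pi_n)\nabla f(x_n')\|_Q\le M$, with $M$ independent of $\{\kappa_n\}$. Nonexpansiveness gives

$$\|x_{n+1}'-x_{n+1}\|_Q\le\|x_n'-x_n\|_Q+M\kappa_n.$$

If $M\sum_n\kappa_n\le1/8$, then $\psi(x_n')\ge1/2$ and $\psi(x_n')\le-1/2$ each occur infinitely often. This proves (ii).

The last assertion of the theorem follows because $f(x_n)\to\min f$ would imply strong convergence. □

In (ii), the values $f(x_n')$ decrease strictly, so the iterates are distinct. The matrices can therefore be written as $D_n=D(x_n')$, as in (1.3). Thus (1.4) cannot be replaced by (1.5) in [6, Theorem 3.3], even for a quadratic with condition number arbitrarily close to one.

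Combining Theorems 3.1 and 3.3 gives the criterion.

**Corollary 3.5** *Let $\sigma_1\ge\sigma_2\ge\dots\ge0$. Consider all strongly convex quadratics* (3.10) *with $K$ compact and self-adjoint and $s_j(K)\le\sigma_j$, and all sequences $x_{n+1}=x_n-D_n\nabla f(x_n)$ whose diagonal scalings satisfy* (1.5). *The following are equivalent:*

(i) $\sum_j\sigma_j/j<\infty$;

(ii) *all these sequences converge strongly to the minimizer;*

(iii) *all these sequences converge weakly.*

The criterion is exact among conditions on singular values. An individual operator outside $\mathfrak S_\omega$, such as a diagonal one, may of course be harmless.

## 4 Illustrations

The following examples are analytic. The blocks in Theorem 3.3 grow too quickly for a useful numerical experiment.

**Example 4.1** Let $A$ be a bounded operator on $H$ with $A^*A\in\mathfrak S_\omega$, let $y\in H$ and $\mu,\tau>0$, and take

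$$f(x)=\tfrac12\|Ax-y\|^2+\tfrac\mu2\|x\|^2,\qquad g(x)=\tau\|x\|_1.$$

Assumption (A2) holds with $\Lambda=\mu I$, $K=A^*A$ and $\Psi=I$. For $\lambda<2/L$, choose

$$d_{n,i}=\lambda\min\Bigl\{1,\ |x_n(i)|+\frac1{ni}\Bigr\}.$$

This is a safeguarded version of the multiplicative scaling in [6, Example 4.1]. We have $\inf_id_{n,i}=0$ for every $n$, but (1.5) holds. By Theorem 3.1(i), the scaled soft thresholding iteration converges strongly to $x^*$ from every starting point in $\ell^1$.

If $g$ is instead the indicator function of the nonnegative cone, Theorem 3.1(ii) also permits summable errors and inertial terms. If $A\in\mathfrak S_\omega$, the least squares term may be replaced by $\varphi(Ax)$ for any convex $\varphi$ with Lipschitz gradient. In that case $K=A^*$ and $\Psi(x)=\nabla\varphi(Ax)$.

**Example 4.2** Let $\sigma_j=\varepsilon(\log(j+2))^{-p}$ with $\varepsilon>0$ and $p\ge0$. By Corollary 3.5, convergence is guaranteed exactly when $p>1$. For $p>1$, it is strong, however large $\varepsilon$ is. For $p\le1$, even weak convergence can fail, however small $\varepsilon$ is.

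**Example 4.3** Let $M$ be compact and $I+M$ invertible, so that the vectors $h_i=(I+M)u_i$ form a Riesz basis. Consider the Kaczmarz iteration

$$r_{n+1}=r_n-\frac{\langle r_n,h_{i_n}\rangle}{\|h_{i_n}\|^2}\,h_{i_n},$$

in which every index occurs infinitely often. With $r=(I+M)x$, this is exact coordinate minimization of $f(x)=\frac12\|(I+M)x\|^2$.

Suppose that $M\in\mathfrak S_\omega$. Then the Hessian of $f$ differs from $I$ by an element of $\mathfrak S_\omega$, and $R=\lambda\nabla f$. The active partial derivative does not change sign during a step, so the work of the step is $\lambda$ times the decrease of $f$. By Proposition 3.2, the iterates converge strongly. Every partial derivative vanishes infinitely often, and hence $r_n\to0$.

Conversely, let $\{\sigma_j\}$ be nonincreasing with $\sum_j\sigma_j/j=\infty$. Take $K$ from Theorem 3.3 and put

$$M=(I+K)^{1/2}-I=K\bigl((I+K)^{1/2}+I\bigr)^{-1}.$$

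Then $\|M\|\le\varepsilon$ and $s_j(M)\le\sigma_j$. For the Gauss–Seidel sequence of Theorem 3.3(i), the vectors $r_n=(I+M)(x_n-x^*)$ form a Kaczmarz sequence that does not converge weakly.

The weak convergence theorem of Amemiya and Ando thus fails for a countable family of hyperplanes, even when their normals form a Riesz basis arbitrarily close to an orthonormal one.
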